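# An Exponential Gap Between Subgradient Cuts and Function Values for Vector Convex Inequalities over Nonsimplicial Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Subgradient methods for a vector convex inequality enclose its solution set in cuts obtained by linearization. We ask whether the same evaluations can give a smaller enclosure. For a simplicial ordering cone they cannot. For every other closed, convex, and pointed cone in $\mathbb R^m$, we construct problems in $n$ variables whose solution set is determined exactly by $O(n)$ function values, while $e^{\Omega(n)}$ cuts are needed to approximate it within a factor of two. The order $n$ is optimal for these problems. If the cone is polyhedral, then no finite family of cuts describes their solution set. In that case the feasible set is a subspace, and we use $O(n^6)$ values if all evaluations must be made in it.

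**Keywords** Vector convex functions · Subgradient cuts · Simplicial cones · Lower bounds

## 1 Introduction

We study how much a finite number of evaluations can reveal about a vector convex inequality. The problem is to find $x$ in a closed convex set $C$ with $F(x)\preceq0$, where $F$ is convex for the order induced by a cone $K$. Robinson's method [1] and the strongly convergent algorithm of Bello Cruz and Lucambio Pérez [2] use an evaluation of $F$ only through the linearized inequality, which we call a *cut*. The analysis in [2] starts from the fact that every cut contains the solution set [2, Lemma 4.1]. We examine how far this inclusion can be improved.

For scalar functions it cannot be improved, because the maximum of the linearizations is a convex function that reproduces all the data. This observation underlies Kelley's method [3] and convex interpolation [4, 5]. Earlier work has considered retaining all the cuts [6] and has bounded the speed of projection methods built on them [7]. Vector convex functions are usually studied through their scalarizations; see [8, 9] and [2, Lemma 2.2]. We know of no published comparison between the cuts and the full information in the evaluations for a general cone.

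The scalar argument extends to simplicial cones. Our main result, Theorem 4.1, shows that it fails by an exponential margin for every other cone. For each fixed nonsimplicial $K$, there are problems in $\mathbb R^n$ with two properties:

- Every convex function that agrees with $F$ at a suitable set of $O(n)$ points has exactly the same solution set.
- Enclosing that set within a factor $R$ requires at least $c\exp(cn/R^2)$ cuts, wherever they are taken.

Three components suffice for this gap, since there are nonsimplicial cones in $\mathbb R^3$. The result concerns the information in the evaluations on particular problems, and it does not lower the worst-case cost of finding one approximate solution.

Polyhedral cones, the setting of [2, Lemma 2.2], are the harder case. Here a cut is a list of scalar cuts, one for each generator of the dual cone, and the list does not exploit the linear relations among the generators. We prove that one relation $w_1+w_2=w_3+w_4$ allows finitely many values to force a curved solution set. In this case $C$ is a proper subspace, and some of the $O(n)$ points lie outside it. We also give a determining set of $O(n^6)$ points inside $C$.

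Several tools are borrowed. The counting of cuts adapts the classical bound for polytopes that approximate a ball [10]. The induction in Lemma 4.2 is two-neighbour bootstrap percolation on the cube [11]. The differences in Lemma 4.3 are standard for ridge functions [12], and the weighted maximum in Lemma 4.5 is a common device in elliptic regularity. The reduction to a three-dimensional cone resembles one in [13]. Perspective functions are used as in disjunctive programming [14].

## 2 Preliminary

Let $\mathcal H$ be a real Hilbert space, with open and closed balls $B(x,r)$ and $B[x,r]$. Coordinate vectors are denoted by $d_k$. Let $K\subset\mathbb R^m$ be a closed, convex, and pointed cone with dual cone $K^*$, and write $y\preceq y'$ if $y'-y\in K$. The cone is *simplicial* if it is generated by linearly independent vectors, which need not span $\mathbb R^m$.

Convexity of $F:\mathcal H\to\mathbb R^m$ refers to this order and is equivalent to convexity of $\langle w,F\rangle$ for all $w\in K^*$. As $K^*$ spans $\mathbb R^m$, convex functions on $\mathbb R^n$ are continuous. Given a closed convex set $C$, put
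$$S(F)=\{x:F(x)\preceq0\},\qquad S^*=C\cap S(F).$$
A continuous linear map $U$ belongs to $\partial F(x)$ if $F(x)+U(y-x)\preceq F(y)$ for all $y$. The corresponding cut is
$$H(x,U)=\{y:F(x)+U(y-x)\preceq0\}.$$

Algorithm A of [2] defines $x^{k+1}$ as the projection of $x^0\in C$ onto $C\cap H_k\cap W_k$, where $H_k=H(x^k,U^k)$ and $W_k=\{x:\langle x-x^k,x^0-x^k\rangle\le0\}$. The projection inequality gives $C\cap H_k\cap W_k\subset W_{k+1}$, and so
$$C\cap H_0\cap\dots\cap H_k\subset C\cap H_k\cap W_k. \tag{1}$$
Thus the enclosure used by the algorithm is never smaller than the one given by all its cuts.

We say that a finite set $X\subset\mathcal H$ *determines* $S^*$ if $C\cap S(G)=S^*$ for every convex $G:\mathcal H\to\mathbb R^m$ that equals $F$ on $X$. This definition uses no subgradients and no information about $G$ beyond convexity.

For simplicial cones, the classical argument shows that the cuts give the smallest valid enclosure.

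**Proposition 2.1** *Let $K$ be simplicial and $U^k\in\partial F(x^k)$ for $k=1,\dots,N$. There is a continuous convex $G$ such that $G(x^k)=F(x^k)$ and $U^k\in\partial G(x^k)$ for all $k$, and $S(G)=\bigcap_kH(x^k,U^k)$.*

*Proof* Choose coordinates in which $K=\mathbb R^r_+\times\{0\}$, and put $L_k(y)=F(x^k)+U^k(y-x^k)$. For $i\le r$, let $G_i=\max_k(L_k)_i$. For $i>r$, every $(L_k)_i$ equals $F_i$, and we let $G_i=F_i$. Then $L_k\preceq G\preceq F$, with equality at $x^k$. Moreover, $G(y)\preceq0$ if and only if $L_k(y)\preceq0$ for every $k$. □

The next proposition limits the possible gain for any cone.

**Proposition 2.2** *If $K\ne\{0\}$ and a nonempty set $X$ determines $S^*$, then $S^*\subset\operatorname{conv}X$. This remains true if subgradients at the points of $X$ are also prescribed.*

*Proof* Take $\kappa\in K\setminus\{0\}$ and $t>0$. The convex function $G=F+t\operatorname{dist}(\cdot,\operatorname{conv}X)\kappa$ retains the values and subgradients of $F$ on $X$. Since $K$ is closed and pointed, any given point outside $\operatorname{conv}X$ is outside $S(G)$ for large $t$. □

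A *double frame* consists of unit vectors $u_1,\dots,u_4\in\mathbb R^2$, no two parallel, with $u_1\perp u_2$ and $u_3\perp u_4$. Let $P_i$ be the orthogonal projection with kernel $\mathbb Ru_i$, so that $P_1+P_2=P_3+P_4=I$. We put
$$\mu=|\langle u_1,u_3\rangle\langle u_2,u_3\rangle|\in(0,\tfrac12],\qquad \gamma=\max_{i\ne l}\|P_iu_l\|^{-1}.$$

**Lemma 2.1** *Let $K$ be polyhedral and nonsimplicial. There are a face $K'$ with span $V$, a description $K'=\{y\in V:\langle w_i,y\rangle\ge0,\ 1\le i\le s\}$, an index $4\le s_0\le s$, vectors $b,\psi\in V$, a double frame, and a homogeneous quadratic map $Q:\mathbb R^2\to K'$ such that:*

1. *$w_1+w_2=w_3+w_4$, and $\langle w_i,Q(z)\rangle=\|P_iz\|^2$ for $i\le4$;*
2. *for $i\le s_0$, we have $w_i\in\operatorname{span}\{w_1,\dots,w_4\}$, $\langle w_i,b\rangle=1$, $\langle w_i,\psi\rangle=0$, and $\langle w_i,Q(z)\rangle\le\|z\|^2$;*
3. *$\langle w_i,\psi\rangle>0$ for $i>s_0$.*

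*Proof* Let $K'$ be a nonsimplicial face of least dimension $d$. Then $d\ge3$, and a base of $K'$ is a simplicial polytope other than a simplex. A polytope of dimension at least three that is both simple and simplicial is a simplex [15, Sect. 12]. Vertex figures of simplicial polytopes are simplicial. We can therefore pass repeatedly to a vertex figure that is not a simplex, until we reach a polygon. This gives a face $\Psi$ of $K'$, of dimension $d-3$, contained in $s_0\ge4$ facets.

Let $w_1,\dots,w_s\in V$ be inner normals to the facets of $K'$, with those containing $\Psi$ listed first. Take $\psi$ in the relative interior of $\Psi$. Then $\langle w_i,\psi\rangle$ is zero for $i\le s_0$ and positive otherwise.

The vectors $w_1,\dots,w_{s_0}$ generate the extreme rays of a cone over a polygon. Choose two disjoint edges and label them $\{w_1,w_3\}$ and $\{w_2,w_4\}$, so that $\{w_1,w_2\}$ and $\{w_3,w_4\}$ are the diagonals of the resulting quadrilateral. After positive rescaling, $w_1+w_2=w_3+w_4$. There are then independent vectors $a_0,a_1,a_2\in V$ with
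$$w_{1,2}=a_0\pm(a_1+a_2),\qquad w_{3,4}=a_0\pm(a_1-a_2).$$
The other vertices lie strictly on the inner side of both edges. After rescaling them, we can write $w_i=a_0+\alpha_ia_1+\beta_ia_2$ for $i\le s_0$, with $|\alpha_i|<1$ when $i>4$. Fix $\theta\in(0,\pi/2)$ so small that $\alpha_i^2\cos^2\theta+\beta_i^2\sin^2\theta\le1$ for all $i\le s_0$.

Let $b,b_1,b_2\in V$ be biorthogonal to $a_0,a_1,a_2$, and define
$$Q(x,y)=\tfrac12\big[(x^2+y^2)b+(x^2-y^2)\cos\theta\,b_1+2xy\sin\theta\,b_2\big]+M(x^2+y^2)\psi.$$
For $i\le s_0$,
$$\langle w_i,Q(\cos\phi,\sin\phi)\rangle=\tfrac12(1+\alpha_i\cos\theta\cos2\phi+\beta_i\sin\theta\sin2\phi)\in[0,1].$$
The first four of these functions are $\cos^2(\phi-\theta/2)$, $\sin^2(\phi-\theta/2)$, $\cos^2(\phi+\theta/2)$, and $\sin^2(\phi+\theta/2)$. They define the double frame. For large $M$, we also have $\langle w_i,Q\rangle\ge0$ for $i>s_0$. □

**Lemma 2.2** *In the setting of Lemma 2.1, for every $\rho>0$ there is a positively homogeneous convex $\Phi:\mathbb R^2\times\mathbb R\to V$ with $\Phi(z,t)=Q(z)/t$ whenever $t>0$ and $\|z\|\le\rho t$.*

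*Proof* It suffices to treat $\rho=1$ and then use $\rho\Phi(z,\rho t)$. Let $\chi$ be smooth, compactly supported, and equal to one on $B[0,2]$. Put $\Phi_0(z,t)=\chi(z/t)Q(z)/t$ for $t>0$, and $\Phi_0=0$ otherwise. This map is continuous, positively homogeneous, and smooth away from the origin. With $\kappa$ in the relative interior of $K'$, let
$$\Phi(z,t)=\Phi_0(z,t)+M\max\{0,\|(z,t)\|-\sqrt2\,t\}\,\kappa.$$
The second term vanishes when $\|z\|\le t$, and both terms are convex on $\{\|z\|<2t\}$.

By homogeneity, the Hessian of $\langle w_i,\Phi_0\rangle$ annihilates the radial direction. By compactness of the sphere, it is bounded below by a fixed negative multiple of the Hessian of the norm. For large $M$, each $\langle w_i,\Phi\rangle$ is therefore locally convex on $\{\|z\|>t\}$ as well. These two open sets cover $\mathbb R^3\setminus\{0\}$. Hence $\Phi$ is convex on every segment that misses the origin, and on every segment by continuity. □

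We will use three known facts.

**(F1)** A nonpositive convex function on a convex set is identically zero if it vanishes at a relative interior point.

**(F2)** (Hoeffding [16]) If $\sigma$ is uniform on $\{-1,1\}^n$, $a\ne0$, and $t>0$, then $\Pr(\langle a,\sigma\rangle>t)\le\exp(-t^2/(2\|a\|^2))$.

**(F3)** (Marchaud; see [17, Chap. 2, Theorem 8.1]) Let $\varphi$ be continuous on $[-a,a]$, and let $\omega_k(h)$ be the largest absolute value of its $k$th differences with step at most $h$. For $0<h\le a$ and an absolute constant $c$,
$$\omega_1(h)\le ch\Big(\int_h^{2a}\frac{\omega_3(t)}{t^2}\,dt+\frac{\|\varphi\|_\infty}{a}\Big).$$

## 3 The Two Examples

**Example A** (*$K$ is not polyhedral*) Such a cone has infinitely many extreme rays. Choose unit vectors $\kappa_1,\dots,\kappa_n$ on distinct ones. Fix $b$ in the relative interior of $K$, scaled so that $y\preceq b$ for all $y\in\operatorname{span}K$ with $\|y\|\le1$. Define
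$$F(x)=\sum_{k=1}^n|x_k|\kappa_k-b,\qquad C=\mathbb R^n.$$
Fix $w$ with $\langle w,y\rangle\ge\|y\|$ on $K$, and put $\beta=\langle w,b\rangle$. This number does not depend on $n$, and
$$\{\|x\|_1\le1\}\subset S^*\subset\{\|x\|_1\le\beta\}. \tag{2}$$

**Example B** (*$K$ is polyhedral and nonsimplicial*) Let $q\ge2$ and
$$\lambda=\max\{3\mu^{-q},\,4\sqrt q\,(1+2\gamma)^q\}.$$
Take $\Phi$ from Lemma 2.2 with $\rho=2\lambda$. For $z=(z_1,\dots,z_q)\in(\mathbb R^2)^q$ and $t\in\mathbb R^q$, define
$$F(z,t)=\sum_{j=1}^q\Phi(z_j,t_j)-b-\nu\psi,\qquad C=\{(z,t):t_1=\dots=t_q=1\}.$$
We identify $C$ with $\mathbb R^{2q}$ through $z$, and dilations in $C$ are centered at $z=0$. The vectors $z_j$ are called *blocks*, and the $P_i$ act block by block.

Let $B\subset C$ be the ball $\|z\|\le2$. Let $X_0\subset C$ consist of the $4q$ points $\pm2\sqrt{2q}\,d_k$, so that $B\subset\operatorname{conv}X_0$. We choose $\nu$ so large that $\langle w_i,F\rangle<0$ on $X_0$ for all $i>s_0$. Then
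$$S^*=\Big\{z:\sum_j\langle w_i,Q(z_j)\rangle\le1\ \text{ for } i\le s_0\Big\},\qquad B[0,1]\subset S^*\subset B[0,\sqrt2]. \tag{3}$$
Indeed, by Lemma 2.1 the set in braces lies between these two balls and equals $S^*\cap B$. As it lies in the interior of $B$, convexity excludes solutions outside $B$.

## 4 Analysis of the Examples

We begin with the lower bound on the number of cuts.

**Lemma 4.1** *Let $R\ge1$, and suppose that $N$ cuts satisfy $C\cap H_1\cap\dots\cap H_N\subset RS^*$. Then*
$$N\ge\frac1{2m}\exp\Big(\frac{n}{8m\beta^2R^2}\Big)\ \text{ in Example A},\qquad N\ge\frac1{s_1}\exp\Big(\frac q{4R^2}\Big)\ \text{ in Example B},$$
*where $s_1$ is the number of halfspaces in a description of $K$. In Example B, the inclusion is impossible for $R=1$.*

*Proof* In Example A, let $U\in\partial F(x)$. The subgradient inequality at $0$ and $2x$ gives $Ux=F(x)+b$. Hence $H(x,U)=\{y:Uy\preceq b\}$, and $Uy\preceq F(y)+b$ for all $y$. In particular, $\kappa_k\pm Ud_k\in K$. By extremality, $Ud_k=t_k\kappa_k$ with $|t_k|\le1$.

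Let $y=2R\beta\sigma/n$, where $\sigma$ is a random sign vector. By (2), $y\notin RS^*$, so some cut excludes $y$. If $H(x,U)$ does so, then $\|Uy\|>1$, and some coordinate of $Uy$ exceeds $m^{-1/2}$ in absolute value. By (F2), this has probability at most $2m\exp(-n/(8m\beta^2R^2))$. The union bound gives the first estimate.

In Example B, the trace of a cut on $C$ is an intersection of at most $s_1$ halfspaces, each containing the unit ball. The point $2R\sigma/\sqrt{2q}$ is outside $RS^*$ by (3). By (F2), each halfspace excludes it with probability at most $\exp(-q/(4R^2))$. This gives the second estimate.

Finally, for $y\in\mathbb R^2\setminus\{0\}$, the section of $S^*$ by the plane $\{(\xi y,\eta y,0,\dots,0):\xi,\eta\in\mathbb R\}$ is a disc. Thus $S^*$ is not a polyhedron. □

**Lemma 4.2** *In Example A, a set of $3n+2$ points determines $S^*$.*

*Proof* For $\sigma\in\{-1,1\}^n$, let $\Sigma_\sigma$ be the simplex with vertices $0$ and $2\beta\sigma_kd_k$, $k=1,\dots,n$. On it, $F$ equals the affine map $L_\sigma(x)=\sum_k\sigma_kx_k\kappa_k-b$. Let $X$ consist of $0$, the points $\pm2\beta d_k$, and the barycenters of the $n+1$ simplices for which $\sigma$ has at most one negative entry.

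Let $G$ be convex and equal to $F$ on $X$. Then $G\preceq L_\sigma$ on each $\Sigma_\sigma$. We prove equality by induction on the number of negative entries. If there is at most one, apply (F1) to the scalarizations of $G-L_\sigma$.

Whenever $G=L_{\sigma'}$ on $\Sigma_{\sigma'}$, convexity gives $L_{\sigma'}\preceq G$ everywhere, because the simplex has interior points. Suppose that $\sigma_k=\sigma_l=-1$ with $k\ne l$. Applying the induction hypothesis to the two patterns obtained by reversing one of these signs, we get, for $x\in\Sigma_\sigma$,
$$0\preceq F(x)-G(x)\preceq2|x_k|\kappa_k,\qquad 0\preceq F(x)-G(x)\preceq2|x_l|\kappa_l.$$
So $F(x)-G(x)$ lies on two distinct extreme rays and is zero. Therefore $G=F$ on $\{\|x\|_1\le2\beta\}$. By (2) and convexity, $S(G)=S^*$. □

A polyhedral cone has too few extreme rays for this argument. We replace it by a rigidity property in the plane. Fix a double frame. Constants may depend on it.

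Call $e=(e_1,\dots,e_4)$ *admissible* on an open convex set $\Omega\subset\mathbb R^2$ if it is continuous, each $e_i$ is convex along lines parallel to $u_i$, and
$$e_1+e_2=e_3+e_4.$$
Write $|e|=\max_i|e_i|$. Admissibility is preserved by translations and dilations of the variable.

**Lemma 4.3** *There is $c_0$ such that, if $e$ is admissible on $\Omega\supset B[p,r]$ and $|e|\le M$ on $B[p,r]$, then*
$$|e(p')-e(p)|\le c_0M(\|p'-p\|/r)^{1/2}\quad\text{for all }p'\in B[p,r].$$

*Proof* Assume that $p=0$ and $r=M=1$. By symmetry, it suffices to consider $e_1$. By convexity, each $e_i$ is $4$-Lipschitz along $u_i$ in $B[0,1/2]$.

For $i=2,3,4$, choose $v_i\in\mathbb Ru_i$ with $P_1v_i=u_2$. Write $\Delta_vf=f(\cdot+v)-f$. Difference operators commute. Hence, for $|t|$ and $h$ at most a small constant $a$,
$$\Delta_{hv_2}\Delta_{hv_3}\Delta_{hv_4}e_i(tu_2)=O(h),\qquad i=2,3,4.$$
The linear relation gives the same estimate for $e_1$.

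Replacing each of the eight points in this difference by its image under $P_1$ changes the value of $e_1$ by $O(h)$. Thus $\varphi(t)=e_1(tu_2)$ satisfies $\omega_3(h)=O(h)$ on $[-a,a]$. By (F3), $\omega_1(h)=O(h\log(1/h))=O(h^{1/2})$. Together with the Lipschitz bound along $u_1$, this proves the claim for $\|p'\|\le a$. For the remaining points, use $|e|\le1$. □

Define two operations on the plane by
$$a\circ b=P_1a+P_2b,\qquad a\diamond b=P_3a+P_4b.$$
Note that $P_1a=a\circ0$ and $P_2a=0\circ a$. Since $P_1P_4P_2=-P_1P_3P_2$ and $P_2P_4P_1=-P_2P_3P_1$, we have
$$\big[P_2(-a)\diamond P_2b\big]\circ\big[P_1a\diamond P_1(-b)\big]=T(a+b),\qquad T:=P_2P_3P_1-P_1P_3P_2. \tag{4}$$
The operator $T$ is skew-symmetric and $\|Tu_2\|=\mu$. So $T$ is $\mu$ times a rotation through a right angle.

For an integer $L\ge0$, let
$$\Gamma_L=\Big\{\sum_{i=1}^4k_iu_i:\ k_i\in\mathbb Z,\ \sum_i|k_i|\le L\Big\}.$$
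Then $\Gamma_L+\Gamma_{L'}=\Gamma_{L+L'}$ and $T\Gamma_L=\mu\Gamma_L$. Given an admissible $e$, call a point $a$ *$(L,M)$-controlled* if:

- $B[a,L]\subset\Omega$;
- $|e|\le M$ on the finite set $a+\Gamma_L$;
- at least three of the functions $e_i$ are bounded below by $-M$ throughout $B[a,L]$.

**Lemma 4.4** *Let $a$ and $b$ be $(L,M)$-controlled, and let $\ell$ be a positive integer with $\|a-b\|\le\ell\le L/3$. Then $a\circ b$ and $a\diamond b$ are $(L-3\ell,11M)$-controlled.*

*Proof* By symmetry, consider $p=a\circ b$. The vector $p-a$ is parallel to $u_1$ and has length at most $\ell$. So $B[p,L-\ell]\subset B[a,L]$, and only the bound on the finite set needs proof.

Let $x\in\Gamma_{L-\ell}$. We have $|e_1|\le M$ at $a+x$ and at $a+x\pm\ell u_1$, so $e_1\le M$ on the segment between the last two points. This segment contains $p+x$ and its reflection in $a+x$. Convexity gives $-3M\le e_1(p+x)\le M$. Using $b$, we get the same bounds for $e_2(p+x)$.

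At least one of $e_3,e_4$, say $e_4$, is bounded below by $-M$ on $B[a,L]$. Consequently,
$$e_3\le3M\quad\text{on }p+\Gamma_{L-\ell}. \tag{5}$$

We claim that $e_3(p+x)\ge-9M$ for $x\in\Gamma_{L-3\ell}$. This is clear if $e_3\ge-M$ on $B[a,L]$. Otherwise $e_1,e_2\ge-M$ there. Put $p'=p\diamond a$. The vectors $p'-a$ and $p'-p$ are parallel to $u_4$ and $u_3$, respectively, and have length at most $\ell$. Convexity along $u_4$ gives $e_4(p'+x)\le M$, and hence $e_3(p'+x)\ge-3M$. Applying (5) at $p+x\pm2\ell u_3$, we get $e_3(2p'-p+x)\le3M$. Therefore
$$e_3(p+x)\ge2e_3(p'+x)-e_3(2p'-p+x)\ge-9M.$$
Finally, $-M\le e_4=e_1+e_2-e_3\le11M$ at $p+x$. □

Repeating this step carries a bound from a finite set to a whole disc.

**Lemma 4.5** *There are a positive integer $L$ and a constant $c_1$ such that, if the origin is $(L,M)$-controlled, then $|e|\le c_1M$ on $B[0,1/2]$.*

*Proof* Put $\tau=\mu^9$, $A=11^{27}$, and $L=256r$, where the integer $r$ is chosen so that $L\ge2/\tau+1$. The sets $Y_j=\mu^j\Gamma_{2^jr}$ are symmetric, contain $0$, and lie in $B[0,r]$. They satisfy $Y_{j+1}=T(Y_j+Y_j)$.

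Every point of $Y_0$ is $(255r,M)$-controlled. By (4), the points of $Y_{j+1}$ are obtained from those of $Y_j$ by three levels of the two operations. We apply Lemma 4.4 at these levels with $\ell=r,2r,4r$. This lowers the first parameter by $21r$ and multiplies the second by $11^3$. Since $9\cdot21<255$, nine rounds are possible, and
$$|e|\le AM\quad\text{on }Y_9=\tau\Gamma_{2L}.$$
It follows that, for each $x\in\Gamma_L$, the origin is $(L,AM)$-controlled for the function $z\mapsto e(\tau x+\tau z)$.

Every $z\in B[0,1]$ can be written as $\tau x+\tau z'$ with $x\in\Gamma_L$ and $z'\in B[0,1]$. To see this, round the coordinates of $z/\tau$ in the basis $u_1,u_2$. Induction on $j\ge0$ now shows that
$$\text{each }z\in B[0,1]\text{ is within }\tau^j\text{ of a point where }|e|\le A^jM. \tag{6}$$

Define $\alpha>0$ by $\tau^{-\alpha}=A$, and fix $\eta\in(0,1)$ with $c_02^\alpha\eta^{1/2}\le1/2$. Let $z$ maximize $(1-\|z\|)^\alpha|e(z)|$ on $B[0,1]$. We may assume that the maximum $W$ is positive. With $\delta=(1-\|z\|)/2$, we have $|e|\le2^\alpha|e(z)|$ on $B[z,\delta]$.

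Choose $j$ with $\tau\eta\delta<\tau^j\le\eta\delta$. By (6) and Lemma 4.3,
$$|e(z)|\le(\tau\eta\delta)^{-\alpha}M+\tfrac12|e(z)|.$$
Hence $W\le2^{\alpha+1}(\tau\eta)^{-\alpha}M$. Since $|e|\le2^\alpha W$ on $B[0,1/2]$, the lemma follows. □

**Proposition 4.1** *There is a finite set $Y\subset B(0,2)$, depending only on the double frame, such that every $e$ that is admissible on $B(0,2)$ and vanishes on $Y$ vanishes on $B[0,1]$.*

*Proof* Put $E=\max_{B[0,1]}|e|$. All choices below are independent of $e$.

Fix $p\in B[0,1]$. The ranges of the $P_i$ are distinct lines, so $\|P_ip\|<1$ for at least three indices. Choose $r_p\in(0,1/2)$ such that $\|P_iz\|\le1-r_p$ for these indices and all $z\in B[p,r_p]$. For such $i$ and $z$, the points $P_iz$ and $P_iz\pm r_pu_i$ lie in the unit disc. Convexity along the line through them gives
$$e_i(z)\ge-(1+4/r_p)E.$$
If $e$ vanishes on $p+(r_p/L)\Gamma_L$, then Lemma 4.5, rescaled, gives $|e|\le c_1(1+4/r_p)E$ on $B(p,r_p/(2L))$.

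Finitely many of these open discs cover $B[0,1]$, and hence they cover $B[0,1+\delta]$ for some $\delta>0$. We obtain a finite set $Y'\subset B(0,2)$ and a constant $c_2$ such that $e=0$ on $Y'$ implies $|e|\le c_2E$ on $B[0,1+\delta]$.

Choose $h\in(0,\delta)$ with $c_0c_2(h/\delta)^{1/2}\le1/2$. Let $Y$ be the union of $Y'$ and a finite $h$-net of $B[0,1]$. If $e=0$ on $Y$, then Lemma 4.3 gives $E\le E/2$, and so $E=0$. □

We return to Example B. Let
$$\mathcal D=\{(z,t):0\le t_j\le q,\ \|z_j\|\le2\lambda t_j\text{ for all }j\}.$$
On this compact set, with $0/0$ read as $0$,
$$\langle w_i,F(z,t)\rangle=\sum_j\frac{\|P_iz_j\|^2}{t_j}-1,\qquad i\le4. \tag{7}$$

**Lemma 4.6** *Let $\Sigma$ be a simplex containing $\mathcal D\cap C$. Suppose that a convex $G$ agrees with $F$ on $X_0$ and at the vertices and barycenter of $\Sigma$. Then every $\langle w_i,G\rangle$ is convex on $\Sigma$. If the functions*
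$$e_i=\langle w_i,G-F\rangle,\qquad i=1,\dots,4, \tag{8}$$
*vanish on $B$, then $C\cap S(G)=S^*$.*

*Proof* Take $w\in K^*$ with $K\cap w^\perp=K'$. As $F$ takes values in $V$, (F1) gives $\langle w,G\rangle=0$ on $\Sigma$. Let $\hat F$ be the affine interpolant of $F$ at the vertices. On $\Sigma$, we have $\hat F-G\in K\cap w^\perp=K'$, so $G$ takes values in $V$ there. Since $K\cap V=K'$, the first assertion follows.

Suppose that $e=0$ on $B$. Then $\langle w_i,G\rangle=\langle w_i,F\rangle$ on $B$ for $i\le s_0$. For $i>s_0$, both functions are negative on $\operatorname{conv}X_0\supset B$. Hence $B\cap S(G)=S^*$. By (3) and convexity, $C\cap S(G)=S^*$. □

Applying Proposition 4.1 in every block would take $|Y|^q$ points. The variables $t_j$ reduce this to a linear number by fixing the sign of the errors (8).

**Lemma 4.7** *In Example B, a set of at most $(2|Y|+7)q+2$ points determines $S^*$.*

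*Proof* Take a simplex $\Sigma\supset\mathcal D$. For $y\in\mathbb R^2$, let $y^{[j]}$ have $y$ in block $j$ and zeros elsewhere. Define
$$p_j(y)=(qy^{[j]},qd_j),\qquad p_j'(y)=(y^{[j]},(1,\dots,1)).$$
Let $X$ consist of $X_0$, the vertices and barycenter of $\Sigma$, and the points $p_j(y),p'_j(y)$ for $y\in\lambda Y$ and $j=1,\dots,q$.

Let $G$ be convex and equal to $F$ on $X$, and define $e$ by (8). By (7) and Lemma 4.6, the functions $y\mapsto e(p_j(y))$ and $y\mapsto e(p'_j(y))$ are admissible on $B(0,2\lambda)$. By Proposition 4.1, they vanish on $D=B(0,\lambda)$.

A point $z\in D^q\subset C$ is the average of the points $p_j(z_j)$. By homogeneity of $\Phi$, the value of $F$ at $z$ is the average of its values at these points. Convexity of $\langle w_i,G\rangle$ therefore gives
$$e_i\le0\quad\text{on }D^q,\qquad i=1,\dots,4. \tag{9}$$

Let $Z$ be the zero set of $e$ in $D^q$. By (7), $e_i$ is convex on $(a+\ker P_i)\cap D^q$. If $a\in Z$, then $e_i$ vanishes on this set, by (9) and (F1).

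Now let $a,a'\in Z$ and suppose that $a\circ a'\in D^q$. At this point $e_1=e_2=0$, so $e_3+e_4=0$, and (9) gives $a\circ a'\in Z$. The same holds for $a\diamond a'$.

If $a,a'\in D^q$ have disjoint sets of nonzero blocks, all intermediate points in (4) lie in $D^q$. For such points, $\pm a,\pm a'\in Z$ thus implies $T(a+a')\in Z$. We know that $Z$ contains every $y^{[j]}$ with $y\in D$. By induction on $k$, it contains every $z$ that is supported in the first $k$ blocks and satisfies $\max_j\|z_j\|<\mu^{k-1}\lambda$. Taking $k=q$ gives $B\subset Z$, and Lemma 4.6 applies. □

At a polynomial cost, all the evaluations can be made in the feasible set.

**Lemma 4.8** *In Example B, a set of at most $(1+q|Y|)^6+6q+2$ points of $C$ determines $S^*$.*

*Proof* Take a simplex $\Sigma$ with $\mathcal D\cap C\subset\Sigma\subset C$. To the points required by Lemma 4.6, add all $z$ with at most six nonzero blocks, each belonging to $\lambda Y$. Let $G$ be convex and equal to $F$ at these points, and define $e$ by (8). Write $|z|_1=\sum_j\|z_j\|$. Applying Proposition 4.1 one block at a time, we find that $e(z)=0$ whenever $|z|_1\le\lambda$ and $z$ has at most six nonzero blocks.

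Within $\{|z|_1\le\lambda\}$, convexity along $\ker P_i$ and (F1) give the following rule:

> If $e_i$ vanishes at $a$ and at $a\pm\ell u_i^{[j]}$ for all $j$, then $e_i(z)=0$ whenever $P_iz=P_ia$ and $|z-a|_1\le\ell$.

Let $\mathcal A(k,r)$ be the statement that, for each $i$, we have $e_i(z)=0$ whenever $|z|_1\le r$ and $P_iz$ has at most $k$ nonzero blocks. The rule with $a=P_iz$ and $\ell=\lambda/2$ proves $\mathcal A(5,\lambda/2)$.

Assume $\mathcal A(k,r)$ with $k\ge5$ and $r\le\lambda/2$. Let $|z|_1\le r/(1+2\gamma)$, and suppose that $P_iz$ has exactly $k+1$ nonzero blocks. Divide their indices into three groups $I_l$, $l\ne i$, each with at least two elements. For $j\in I_l$, choose $a_j\in\mathbb Ru_l$ with $P_ia_j=P_iz_j$. Set the other blocks of $a$ equal to zero. Then $P_ia=P_iz$ and $|a|_1\le\gamma|z|_1$. For $l\ne i$, the vector $P_la$ has at most $k-1$ nonzero blocks.

Put $\ell=(1+\gamma)|z|_1$. By $\mathcal A(k,r)$, the three functions $e_l$ with $l\ne i$ vanish at $a$ and at every $a\pm\ell u_i^{[j]}$. By the linear relation, so does $e_i$. The rule gives $e_i(z)=0$, which proves $\mathcal A(k+1,r/(1+2\gamma))$.

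Thus $e=0$ whenever $|z|_1\le\frac12\lambda(1+2\gamma)^{-q}$. This region contains $B$, and Lemma 4.6 applies. □

We can now state the main result.

**Theorem 4.1** *Let $K\subset\mathbb R^m$ be a closed, convex, and pointed cone that is not simplicial. There are $c,c'>0$, depending only on $K$, with the following property. For every $n\ge6$, there are a convex $F:\mathbb R^n\to\mathbb R^m$ and a subspace $C$ of dimension at least $n/2$ such that $S^*$ is a compact symmetric neighborhood of the origin in $C$, and:*

1. *a set of at most $c'n$ points determines $S^*$, while every determining set has more than $n/2$ points;*
2. *for every $R\ge1$, any $N$ cuts with $C\cap H_1\cap\dots\cap H_N\subset RS^*$ satisfy $N\ge c\exp(cn/R^2)$.*

*If $K$ is not polyhedral, then $C=\mathbb R^n$ and $3n+2$ points suffice. If $K$ is polyhedral, then no finite family of cuts satisfies $C\cap H_1\cap\dots\cap H_N=S^*$, and $S^*$ is also determined by at most $c'n^6$ points of $C$.*

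*Proof* If $K$ is not polyhedral, use Example A with Lemmas 4.1 and 4.2. Otherwise, use Example B with $q=\lfloor n/3\rfloor\ge n/4$. Add $n-3q$ variables that do not affect $F$ and vanish on $C$, and translate the center of $S^*$ to the origin. The proofs of Lemmas 4.1, 4.7, and 4.8 apply unchanged, and $|Y|$ depends only on $K$. In both cases, Proposition 2.2 shows that a determining set has at least $\dim C+1$ points. □

The gap also appears in the problem solved in [2], that of finding the solution nearest to $x^0$. For a simplicial cone, Proposition 2.1 shows that any point certified as the nearest solution by finitely many evaluations is the projection of $x^0$ onto the intersection of $C$ and their cuts. For the other polyhedral cones, this is false.

**Corollary 4.1** *Let $K$ be polyhedral and nonsimplicial. There is a problem in $\mathbb R^6$, with a line $C'$ as feasible set, whose solution set $\{x^*\}$ is determined by finitely many values of $F$ in $\mathbb R^6$. For every $x^0\in C'\setminus\{x^*\}$ and every finite family of cuts,*
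$$\operatorname{dist}(x^0,C'\cap H_1\cap\dots\cap H_N)<\|x^0-x^*\|.$$
*In particular, Algorithm A of [2] started at such a point never reaches $x^*$, even if it retains all its cuts.*

*Proof* Take Example B with $q=2$, and choose $y$ with $\max_{i\le s_0}\langle w_i,Q(y)\rangle=1$. By (3), the line $C'=\{(y,\xi y):\xi\in\mathbb R\}\subset C$ contains just one solution, $x^*=(y,0)$. Lemma 4.7 supplies a determining set.

For $w\in K^*$ and small $\xi$, the restriction of $\langle w,F\rangle$ to $C'$ is $\langle w,F(x^*)\rangle+\xi^2\langle w,Q(y)\rangle$. An affine minorant of this function is either negative at $\xi=0$ or identically zero. As $K^*$ is finitely generated, every cut contains a neighborhood of $x^*$ in $C'$. This proves the inequality, and (1) gives the last assertion. □

*Remark 4.1* In Example B, replace $F$ by the list of its scalarizations with respect to finitely many generators of $K^*$, ordered by the Pareto cone. The solution set is unchanged, and the proof of Lemma 4.1 applies to the new cuts. By Proposition 2.1, exponentially many evaluations are now needed to certify even the enclosure $2S^*$, whatever method is used. The only knowledge that has been discarded is the set of linear relations among the scalarizations.

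## 5 Final Remarks

Proposition 2.1 and Theorem 4.1 show that the cuts give the smallest enclosure justified by the evaluations, for all problems, if and only if the cone is simplicial. For every other cone, linearly many function values can describe the solution set better than any subexponential number of cuts. By Remark 4.1, this supports the preference in [2] for keeping the vector structure of the problem. It also shows that the cuts use only part of that structure.

The determining sets are designed for the given function, and we assume exact evaluations. For polyhedral cones, the constant $|Y|$ produced by the proof is very large. We do not know whether $O(n)$ evaluations inside $C$ suffice in that case. It also remains to be seen whether the steps in Lemmas 4.2 and 4.7, which deduce new values of $F$ without evaluating it, can be used within a practical algorithm.
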